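# Tuning-Free Outer Optimizers for Local SGD: Acceleration and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD saves communication by running $H$ gradient steps on each of $M$ workers and passing the averaged displacement to an outer optimizer. A well-chosen outer learning rate and momentum accelerate training, and can repair an inner learning rate $\eta$ that is too small. The right choices depend on quantities that the server does not know. We determine when that knowledge is unnecessary.

For convex $L$-smooth objectives with bounded gradient noise, we give an outer optimizer that is told only $M$ and the number of rounds $R$, and never sees a loss value. Up to logarithmic factors, it matches the guarantee of optimally tuned outer Nesterov momentum for every $\eta\in[1/(LHM),\,1/L]$. This window is sharp: below it, every untuned outer optimizer loses a factor of order $1/(\eta LHM)$, and ours loses no more. We also find the exact price of not tuning when only the noise variance is bounded. Finally, given a bound on the distance to a minimizer, we show that the outer momentum can be learned during a single run at constant-factor cost.

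## 1 Introduction

Low-communication training methods such as DiLoCo (Douillard et al., 2023) have two levels. Workers take many steps on their own, and a server treats their average displacement as a gradient (Reddi et al., 2021). We study the case where the workers run SGD.

**Algorithm 1: One round of Local SGD.**

1. The server broadcasts a point $x$.
2. Worker $m$ sets $y_{m,0}=x$ and $y_{m,h+1}=y_{m,h}-\eta g_{m,h}$ for $h=0,\dots,H-1$.
3. The server receives the *outer gradient* $\Delta(x)=x-\frac1M\sum_m y_{m,H}$.

Khaled et al. (2025) showed that a suitable outer learning rate balances progress against noise and compensates for a small inner learning rate. They also studied outer momentum and acceleration. Their prescriptions require the smoothness, the noise level and the distance to a minimizer, so the tuning problem moves from the workers to the server. Can the server solve it by itself?

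There are three obstacles. Tuning-free stochastic convex optimization on unbounded domains is impossible in general (Khaled and Jin, 2024). The outer gradient is biased, and need not be the gradient of any function (Charles and Rush, 2022). Momentum amplifies this bias, whose size the server does not know.

**Contributions.**

- We prove an accelerated rate for tuned outer Nesterov momentum that holds for every $\eta\le1/L$ (Theorem 1). It serves as our benchmark.
- We give an outer optimizer that attains this rate without tuning (Theorem 2), and a lower bound showing exactly when that is possible (Theorem 3).
- We show that outer gradients alone suffice to compete with the best linear combination of given models, on each instance (Theorem 4). This applies to the outputs of any family of outer optimizers.
- We give a single-run outer optimizer that learns its own momentum (Theorem 5).

## 2 Related Work

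Tight rates for Local SGD with plain averaging are due to Woodworth et al. (2020) and Glasgow et al. (2022). Woodworth et al. (2021) give the minimax rate over all algorithms with intermittent communication. The closest work to ours is Khaled et al. (2025). FedExP (Jhunjhunwala et al., 2023) adapts the outer learning rate, without an accelerated guarantee. He et al. (2026) adjust outer hyperparameters to the synchronization interval. Jovanović et al. (2026) develop transfer rules and report that outer Nesterov momentum can still benefit from retuning.

With unbiased gradients, Carmon and Hinder (2022) and Kreisler et al. (2024) adapt to an unknown distance, given a bound on the gradients or their noise. Khaled and Jin (2024), Attia and Koren (2024) and Carmon and Hinder (2024) show that some prior information is necessary. Our Theorem 3 uses their device of a rare, unobserved event. Cutkosky and Mhammedi (2024) replace prior bounds by quadratic penalty terms, as we do. Attia and Koren (2024) select from a hyperparameter grid using function values. Sidford and Zhang (2023) select among points using unbiased gradients.

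The trade-off between acceleration and oracle error is due to Devolder et al. (2013, 2014), with a stochastic version by Dvurechensky and Gasnikov (2016). Theorem 1 follows their approach, which needs the error level to reach the best trade-off. The adaptive accelerated method of Rodomanov et al. (2024) does not need it, but accumulates the error linearly.

## 3 Theory

### 3.1 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ starting from the origin.

**Assumption 1.** The function $f$ is convex and $L$-smooth with a minimizer $x_*$, and $\eta\le1/L$. Write $D=\|x_*\|$ and $f_*=f(x_*)$.

**Assumption 2.** Given the broadcast point $x$, the $M$ local runs are i.i.d. and independent of earlier rounds, with a law that depends only on $x$. Given a worker's earlier steps in the round, its noise $n_{m,h}=g_{m,h}-\nabla f(y_{m,h})$ has mean zero and satisfies one of the following:

- **(V)** its conditional second moment is at most $\sigma^2$;
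- **(B)** $\|n_{m,h}\|\le\sigma$.

Both assumptions are in force throughout, and (B) implies (V). An *outer optimizer* is any randomized rule that chooses $R$ broadcast points and an output $\hat x$ from the outer gradients it has received. Put

$$\chi=\min\{1,\eta LH\},\qquad \Gamma=\max\{1,1/(18\chi)\},\qquad \ell=1+\ln H.$$

The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\ln(2MHR)$.

### 3.2 Convergence with a tuned outer optimizer

Fix $\gamma>0$ and $k\ge1$. Let $a_r=\min\{(r+1)/2,\,k\}$ and $y_0=z_0=0$, and for $r=1,\dots,R$ set

$$x_r=\Big(1-\frac1{a_r}\Big)y_{r-1}+\frac{z_{r-1}}{a_r},\qquad y_r=x_r-\gamma\Delta_r,\qquad z_r=z_{r-1}-\gamma a_r\Delta_r, \tag{1}$$

where $\Delta_r=\Delta(x_r)$. After a warm-up, this is Nesterov's method with learning rate $\gamma$ and momentum $1-1/k$. Its output is $u=\sum_r a_rz_r/\sum_r a_r$.

**Theorem 1.** *Under (V), if $1/\Gamma\le\gamma\le\Gamma$ and $1\le k\le R$, then*

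$$\mathbb Ef(u)-f_*\le\frac{2D^2}{\eta H\gamma kR}+k\eta\sigma^2\Big(18\chi\ell+\frac{2\gamma}M\Big).$$

*For the best such $(\gamma,k)$, the right side is $\lesssim\ell\,\mathcal E$, where*

$$\mathcal E=\frac{\chi D^2}{\eta HR^2}+\Big(\frac1{\sqrt M}+\chi\Big)\frac{\sigma D}{\sqrt{HR}}+\chi\eta\sigma^2. \tag{2}$$

**Comparison with existing results.** By the AM–GM inequality, $\mathcal E$ is at most a constant times the bounds in Theorems 1 and 2 of Khaled et al. (2025), for every admissible outer learning rate and momentum. The same holds for their accelerated Theorem 3 when $R\eta LH\ge1$. Outside that range their Theorem 3 can fail, as Appendix A.7 shows.

Optimizing (2) over $\eta$ gives

$$\frac{LD^2}{HR^2}+\frac{\sigma D}{\sqrt{MHR}}+\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{HR}}\Big\}.$$

Up to logarithms, this is the minimax rate of Woodworth et al. (2021), except that their first term has $H^2$ in place of $H$.

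### 3.3 Main convergence result

Define

$$\theta=\frac1M\ \text{ under (B)},\qquad\theta=\sqrt{\frac RM}\ \text{ under (V)}.$$

**Theorem 2.** *For each of (B) and (V), there is an outer optimizer whose only inputs are $M$ and $R$ such that, for all $f,\sigma,\eta$ and $H$,*

$$\mathbb Ef(\hat x)-f_*\le\tilde O\Big(\mathcal E+\theta\Big[\frac{D^2}{\eta HR^2}+\eta\sigma^2\Big]\Big)\le\tilde O\Big(1+\frac\theta\chi\Big)\,\mathcal E.$$

**Theorem 3.** *Fix (B) or (V), and fix $\eta,L,H,M,R$ with $\theta\le\chi R^2$. Consider any outer optimizer that may know these five numbers, but is not told $D$ or $\sigma$. On some one-dimensional quadratic problem with $\mathcal E>0$,*

$$\mathbb Ef(\hat x)-f_*\ge\frac{\theta}{80\chi}\,\mathcal E.$$

*This holds even if the server sees every worker's final model.*

The condition $\theta\le\chi R^2$ only excludes ratios above $R^2$. A single round already achieves the ratio $\tilde O(R^2)$.

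**Implications.** Up to logarithms, the two theorems give the following picture.

| Noise | Factor lost by not tuning | Tuning is free exactly when |
|---|---|---|
| Bounded | $1+1/(\chi M)$ | $\eta\gtrsim1/(LHM)$ |
| Bounded variance | $1+\sqrt{R/M}/\chi$ | $R\lesssim\chi^2M$ |

With bounded noise, it therefore suffices to place $\eta$ within a factor $MH$ below $1/L$. That factor is the number of stochastic gradients in one round. A tuned outer learning rate can repair an arbitrarily small $\eta$, but an untuned outer optimizer cannot.

The positive result is consistent with the impossibility theorems for SGD. Protection against unseen noise still has a cost, namely $\theta\eta\sigma^2$. Inside the window, this cost lies below the drift term $\chi\eta\sigma^2$, which no amount of tuning removes.

**Proposition 1.** *There are absolute constants $c,H_0>0$ such that the following holds for $H\ge H_0$. For every outer optimizer, even one that knows $\eta,L,H,M,R$ and $\sigma$, there is a problem satisfying (B) with $D\le\eta\sigma\sqrt H$ on which*

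$$\mathbb Ef(\hat x)-f_*\ge\frac{c\,\chi\eta\sigma^2}{\ln(2MHR)}.$$

**Proof sketch for Theorem 2.** Half of the rounds run (1) on a polylogarithmic grid of pairs $(\gamma,k)$. One run is good, and others may diverge. The difficulty is to produce a point as good as the best run, with no loss values, no unbiased gradients, and no bound on $D$ or $\sigma$. The next subsection does this.

### 3.4 Instance-dependent convergence result

Let $V$ be the span of $K\ge1$ candidate models. Set

$$A=\frac{R^2}\theta,\quad N=\lceil3K\ln(16A^2)\rceil,\quad J=1+\lceil3\ln(MR)\rceil,\quad b=\Big\lfloor\frac R{4NJ}\Big\rfloor.$$

A *cautious query* at $x$ runs $J$ batches of $b$ rounds, all broadcast from $x$. It returns the batch average $g$ of outer gradients that maximizes $\langle g,x\rangle$. This is the batch least in favor of moving further from the origin.

**Algorithm 2: Model selection from outer gradients.**

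1. Make a cautious query at $x_1=0$ to obtain $g_1$. Let $P_1=\{z\in V:\|z\|\le2A\|g_1\|\}$.
2. For $i=1,\dots,N$, let $x_i$ be the centroid of $P_i$ and $g_i$ the cautious query there, reusing $g_1$. If $g_i+x_i/A$ is orthogonal to $V$, leave the loop. Otherwise set
$$P_{i+1}=\{z\in P_i:\langle g_i+x_i/A,\;x_i-z\rangle\ge0\}.$$
3. Choose probability weights $w$ minimizing $\sup_{z\in V}\sum_iw_ic_i(z)$, where
$$c_i(z)=\langle g_i,x_i-z\rangle-\frac{\|g_i\|^2}4+\frac{\|x_i\|^2}{2A}-\frac{2\|z\|^2}A.$$
4. Let $\tilde x=\sum_iw_i(x_i-g_i)$ and output $\hat x=\tilde x-\Delta(\tilde x)$.

Step 3 builds an accuracy certificate in the sense of Nemirovski et al. (2010). Using the extreme batch in place of a variance estimate is the idea behind the HulC intervals of Kuchibhotla et al. (2024).

**Theorem 4.** *If $R\ge4NJ$, then Algorithm 2 uses at most $R/2$ rounds, and for every $z\in V$,*

$$\mathbb Ef(\hat x)\le f(z)+\frac{2\theta\|z\|^2}{\eta HR^2}+\tilde O\Big(\frac{K\sigma\|z\|}{\sqrt{MHR}}+(\chi+K^3\theta)\eta\sigma^2\Big).$$

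The comparison is with the actual loss $f(z)$, with leading constant one. The candidates may come from outer Adam, a schedule-free method or any other rule, and candidates that diverged do no harm. The drift enters only through $\chi\eta\sigma^2$, with no factor of distance.

### 3.5 Convergence with learned momentum

If a bound $\rho\ge D$ is available, the momentum needs no grid. Let

$$\mathcal C_r=\{(v,\lambda)\in\mathbb R^d\times\mathbb R:\|v\|\le\lambda\le\rho r\}.$$

**Algorithm 3: Learned outer momentum.** Start from $y_0=0$ and $w_1=(v_1,\lambda_1)=0$. In round $r$:

- If $\|y_{r-1}\|\le4\rho$, broadcast $x_r=\big(1-\frac{\lambda_r}{\rho r}\big)y_{r-1}+\frac{v_r}r$ and update
$$w_{r+1}=\operatorname{Proj}_{\mathcal C_{r+1}}\Big(w_r-\frac{q_r}{17}\Big),\qquad q_r=r\Big(\Delta_r,\,-\frac{\langle\Delta_r,y_{r-1}\rangle}\rho\Big).$$
- Otherwise *reset*: broadcast $x_r=0$ and keep $w_{r+1}=w_r$.
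- In both cases set $y_r=x_r-\Delta_r$.

Learning the update online follows Cutkosky et al. (2023), and lifting a ball to a cone follows Abernethy et al. (2011). Here the extra coordinate plays the role of the momentum parameter.

**Theorem 5.** *Under (V), let $R\ge8$ and let $\bar y$ be the average of $y_r$ over $R/2<r\le R$. Then*

$$\mathbb Ef(\bar y)-f_*\lesssim\min_{1\le k\le R}\Big\{\frac{\rho^2}{\eta HkR}+k\eta\sigma^2\Big(\chi\ell+\frac1M\Big)\Big\}.$$

This is Theorem 1 with $\gamma=1$, the best momentum, and $\rho$ in place of $D$. It holds at every horizon, and $\rho$ is the only input.

## 4 Conclusion and Future Work

We have determined the price of not tuning the outer optimizer, relative to the tuned guarantee (2) and up to logarithms.

Several limitations remain. Theorem 2 carries high powers of logarithms, and we have not tested the algorithms empirically. Proposition 1 and the (B) case of Theorem 3 use noise that depends on a worker's earlier steps in the round, so the window may be wider for i.i.d. additive noise. We have not shown that the term $\chi\sigma D/\sqrt{HR}$ in (2) is necessary at every fixed $\eta$. Our upper bounds use the inner optimizer only through Lemma 1, so extending that lemma to adaptive inner optimizers is a natural next step.

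# Supplementary material

## A Guarantees for outer optimizers

We use the notation

$$\phi=\eta H(f-f_*),\quad F(x)=\mathbb E\Delta(x),\quad\nu=\eta\sigma\sqrt H,\quad s=\frac\nu{\sqrt M},\quad\delta=18\chi\ell\nu^2.$$

In these units,

$$\eta H\mathcal E=\frac{\chi D^2}{R^2}+\frac{(s+\chi\nu)D}{\sqrt R}+\chi\nu^2.$$

### A.1 Algorithm-independent results

In this subsection, $y_0=x,y_1,\dots,y_H$ is one worker's run and $F=F(x)$.

**Lemma 1 (One round).**

*(a) We have $\mathbb E\|\Delta(x)-F\|^2\le s^2$. Under (B), for all $t\ge0$,*

$$\Pr\big(\|y_H-\mathbb Ey_H\|>(1+t)\nu\big)\le2e^{-t^2/2}.$$

*(b) For all $x,z$ and all $\gamma\in[1/\Gamma,\Gamma]$,*

$$\mathbb E\phi(x-\gamma\Delta(x))-\phi(z)\le\langle F,x-z\rangle-\frac\gamma2\|F\|^2+\delta+(\gamma-1)_+s^2. \tag{3}$$

*Proof.* (a) Let $\tilde y_h$ be the noiseless run from $x$, and let $e_h=y_h-\tilde y_h$. A gradient step is nonexpansive. Hence $e_{h+1}=e_h'-\eta n_h$, where $e_h'$ is determined by the past and $\|e_h'\|\le\|e_h\|$. It follows that $\mathbb E\|e_h\|^2\le\nu^2$. Independence of the workers gives the variance bound.

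For the tail bound we follow Pinelis (1994). Under (B),

$$\|e_{h+1}\|^2\le\|e_h'\|^2+\eta^2\sigma^2-2\eta\langle e_h',n_h\rangle.$$

The last term has conditional mean zero and magnitude at most $2\eta\sigma\|e_h'\|$. The function $\cosh\sqrt{\cdot}$ is convex and increasing, so for $\tau>0$,

$$\mathbb E[\cosh(\tau\|e_{h+1}\|)\mid\text{past}]\le\cosh(\tau\|e_h\|)\cosh(\tau\eta\sigma).$$

Thus $\mathbb E\cosh(\tau\|e_H\|)\le e^{\tau^2\nu^2/2}$. Markov's inequality and $\|\mathbb Ee_H\|\le\nu$ give the claim.

(b) **Case 1: $\chi\ge1/18$.** Here $\gamma=1$. Convexity and smoothness give, for all $w$ and $z$,

$$f(w)\le f(z)+\langle\nabla f(y_h),w-z\rangle+\tfrac L2\|w-y_h\|^2. \tag{4}$$

Take $w=y_{h+1}$, substitute $\nabla f(y_h)=(y_h-y_{h+1})/\eta-n_h$, and use $\eta L\le1$. For any $z$ determined by the first $h$ steps,

$$\mathbb E[f(y_{h+1})-f(z)]\le\frac{\mathbb E\|y_h-z\|^2-\mathbb E\|y_{h+1}-z\|^2}{2\eta}+\eta\sigma^2. \tag{5}$$

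We pass to the last iterate as in Shamir and Zhang (2013). Let $S_j$ be the average of $\mathbb Ef(y_j),\dots,\mathbb Ef(y_H)$. Summing (5) over $h\ge j$ with $z=y_j$ gives $S_{j+1}\le\mathbb Ef(y_j)+\eta\sigma^2$. Hence $S_{j+1}\le S_j+\eta\sigma^2/(H-j+1)$, and so $\mathbb Ef(y_H)\le S_1+\eta\sigma^2\ln H$.

Summing (5) over all $h$ with a fixed $z$ now yields

$$\mathbb E\big[\phi(y_H)+\tfrac12\|y_H-z\|^2\big]\le\phi(z)+\tfrac12\|x-z\|^2+\ell\nu^2.$$

By convexity, we may replace $y_H$ by the worker average $x-\Delta(x)$. Expand the square, and use $\mathbb E\|\Delta(x)\|^2\ge\|F\|^2$ and $\ell\nu^2\le\delta$. This proves (3).

**Case 2: $\chi=\eta LH<1/18$.** Let $G=\eta H\|\nabla f(x)\|$. Noiseless steps have nonincreasing lengths, so $\|\tilde y_h-x\|\le G$. Smoothness then gives $\|x-\tilde y_H\|\ge(1-\chi)G$. Since $\|x-\tilde y_H\|\le\|F\|+\nu$, we obtain

$$\big(\mathbb E\|y_h-x\|^2\big)^{1/2}\le2\|F\|+3\nu.$$

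Apply (4) with $w=x-\gamma F$, multiply by $\eta$, take expectations and sum over $h$. Since $F=\eta\sum_h\mathbb E\nabla f(y_h)$,

$$\phi(w)-\phi(z)\le\langle F,x-z\rangle-\gamma\|F\|^2+9\chi\big(\max\{\gamma,1\}^2\|F\|^2+\nu^2\big).$$

For $\gamma\in[18\chi,1/(18\chi)]$, we have $9\chi\max\{\gamma,1\}^2\le\gamma/2$. Finally, $\phi$ is $\chi$-smooth, so

$$\mathbb E\phi(x-\gamma\Delta(x))-\phi(w)\le\tfrac12\chi\gamma^2s^2\le\chi\nu^2+(\gamma-1)_+s^2.\qquad\square$$

The next lemma shows that a cautious query has small error in the one direction that could draw the server away from the origin.

**Lemma 2 (Cautious queries).** *Let $g$ be a cautious query at $x$. Put $\xi=g-F$ and $U=(-\langle\xi,x\rangle)_+/\|x\|$, with $U=0$ if $x=0$. Then*

$$\mathbb E\|\xi\|^2\le\frac{Js^2}b,\qquad\mathbb EU^2\le\frac{s^2}b.$$

*Under (B), we also have $\mathbb EU^2\lesssim\nu^2\ln(2Mb)/(Mb)^2$.*

*Proof.* The first bound follows by summing over the batches. For the others, assume $x\ne0$ and $\nu>0$. Let $m=Mb$ and $X=\langle\mathbb Ey_H-y_H,x\rangle/\|x\|$. Then $U=\min_j(-S_j/m)_+$, where $S_1,\dots,S_J$ are independent sums of $m$ i.i.d. copies of $X$. The second bound follows from $U\le|S_1|/m$.

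Assume (B). By Lemma 1(a), for a suitable absolute constant $C$, the number $\beta=C\nu\sqrt{\ln(2m)}$ satisfies $\mathbb E|X|^3\mathbf 1_{|X|>\beta}\le\beta^3/m$. Let $t^2=m\mathbb EX^2$.

If $t\le12\beta$, Cantelli's inequality gives $\Pr(S_j<-12\beta)\le1/2$. If $t>12\beta$, the Berry–Esseen theorem gives

$$\Pr(S_j\le0)\le\frac12+\frac{m\mathbb E|X|^3}{t^3}\le\frac12+\frac\beta t+\frac{\beta^3}{t^3}\le\frac23.$$

We have $U\le12\beta/m$ unless $S_2,\dots,S_J$ are all below $-12\beta$. That event is independent of $S_1$, so

$$\mathbb EU^2\le(12\beta/m)^2+(2/3)^{J-1}\nu^2/m.$$

It remains to note that $(2/3)^{J-1}\le1/(MR)\le1/m$. $\square$

### A.2 Guarantees with tuned momentum

*Proof of Theorem 1.* Put $h_r=\mathbb E\phi(y_r)$, $d_r=\mathbb E\|z_r-x_*\|^2$ and $\epsilon=\delta+2\gamma s^2$. Apply (3) with $z=(1-1/a_r)y_{r-1}+x_*/a_r$. Writing $F_r=F(x_r)$,

$$h_r-\Big(1-\frac1{a_r}\Big)h_{r-1}\le\frac{\mathbb E\langle F_r,z_{r-1}-x_*\rangle}{a_r}-\frac\gamma2\mathbb E\|F_r\|^2+\delta+\gamma s^2.$$

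The update of $z_r$ gives

$$d_r\le d_{r-1}-2\gamma a_r\mathbb E\langle F_r,z_{r-1}-x_*\rangle+\gamma^2a_r^2(\mathbb E\|F_r\|^2+s^2).$$

Combining the two,

$$a_r^2h_r-a_r(a_r-1)h_{r-1}+\frac{d_r-d_{r-1}}{2\gamma}\le a_r^2\epsilon. \tag{6}$$

Let $p_r=a_r^2-a_{r+1}(a_{r+1}-1)$ for $r<R$, and $p_R=a_R^2$. These weights are nonnegative because $a_{r+1}\le a_r+1/2$. Since $a_1=1$, their sum is $\sum_ra_r\ge kR/4$.

By (1), $a_rz_r=a_r^2y_r-a_r(a_r-1)y_{r-1}$. Hence $u$ is the $p$-weighted average of the $y_r$. Summing (6), and using its partial sums to bound each $d_r$, gives

$$\mathbb E\phi(u)\le\frac{2D^2}{\gamma kR}+k\epsilon,\qquad\mathbb E\|u-x_*\|^2\le D^2+2\gamma k^2R\epsilon. \tag{7}$$

This proves the first claim.

For the second, let $v^2=\delta/\Gamma+s^2$, and let $\alpha$ be $D/(v\sqrt R)$ clipped to $[1/\Gamma,\Gamma R]$, with $\alpha=\Gamma R$ if $v=0$. Take $\gamma=\min\{\alpha,\Gamma\}$ and $k=\alpha/\gamma$. Then $k\epsilon\le\delta+2\alpha v^2$, so

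$$\mathbb E\phi(u)\lesssim\frac{D^2}{\Gamma R^2}+\frac{vD}{\sqrt R}+\delta+\frac{v^2}\Gamma.$$

Now use $1/\Gamma\le18\chi$, $v\le18\chi\nu\sqrt\ell+s$ and $v^2/\Gamma\le2\delta$. $\square$

### A.3 Instance-dependent guarantees

**Lemma 3 (Certificate).** *The weights in Algorithm 2 always satisfy $\sum_iw_ic_i(z)\le0$ for every $z\in V$.*

*Proof.* Each $c_i$ is concave and continuous, and the simplex is compact. By Sion's minimax theorem, it suffices to find, for each $z\in V$, an index $i$ with $c_i(z)\le0$. Note that $A\ge R\ge1$.

If $\|z\|\le\|g_1\|/4$ or $\|z\|\ge A\|g_1\|$, then $c_1(z)\le0$ directly.

Otherwise let $\varepsilon=\|g_1\|/(8A)$, so that $\varepsilon\le\|z\|/(2A)$. The ball in $V$ of radius $\varepsilon$ around $z$ lies in $P_1$, and has at least $(16A^2)^{-K}$ of its volume. A cut through the centroid of a convex body keeps at most $1-1/e$ of the volume (Grünbaum, 1960). So $N$ cuts cannot leave this ball intact. Hence there are an index $i$ and a point $z'$ with

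$$\|z'-z\|\le\varepsilon,\qquad\langle g_i+x_i/A,\;x_i-z'\rangle\le0.$$

If the loop ended early, the same holds with $z'=z$. It follows that

$$\langle g_i,x_i-z'\rangle+\frac{\|x_i\|^2}{2A}\le\frac{\|z'\|^2}{2A}.$$

Also $\varepsilon\|g_i\|-\|g_i\|^2/4\le\varepsilon^2$. Therefore

$$c_i(z)\le\frac{\|z'\|^2}{2A}+\varepsilon^2-\frac{2\|z\|^2}A\le\Big(\frac98+\frac14-2\Big)\frac{\|z\|^2}A\le0.\qquad\square$$

*Proof of Theorem 4.* The algorithm uses at most $NJb+1\le R/2$ rounds. Define $\xi_i$ and $U_i$ as in Lemma 2, and let $F_i=F(x_i)$ and $\Xi=\max_i\|\xi_i\|$. We have

$$\langle F_i,x_i-z\rangle\le\langle g_i,x_i-z\rangle+\frac{\|x_i\|^2}{2A}+\frac A2U_i^2+\Xi\|z\|,\qquad\frac{\|F_i\|^2}2\ge\frac{\|g_i\|^2}4-\frac{\Xi^2}2.$$

Inequality (3) with $\gamma=1$ and Jensen's inequality then give, on every sample path,

$$\phi(x_i-F_i)\le\phi(z)+c_i(z)+\frac{2\|z\|^2}A+\frac A2U_i^2+\Xi\|z\|+\frac{\Xi^2}2+\delta.$$

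Average with the weights $w_i$ and apply Lemma 3. This bounds $\phi(p)$ at the unobserved point $p=\sum_iw_i(x_i-F_i)$.

We have $\|\tilde x-p\|\le\Xi$. Applying (3) to the final round, with comparator $p$, gives

$$\mathbb E[\phi(\hat x)\mid\text{past}]\le\phi(p)+\Xi^2/2+\delta.$$

Hence

$$\mathbb E\phi(\hat x)\le\phi(z)+\frac{2\|z\|^2}A+\|z\|\,\mathbb E\Xi+\mathbb E\Xi^2+\frac A2\,\mathbb E\sum_iU_i^2+2\delta.$$

Apply Lemma 2 conditionally to each query, and use $b\ge R/(8NJ)$. Under either noise assumption, with its value of $\theta$,

$$\mathbb E\Xi^2=\tilde O(K^2s^2/R),\qquad\mathbb E\sum_iU_i^2=\tilde O(K^3\theta^2\nu^2/R^2).$$

Substitute $A=R^2/\theta$, use $s^2\le\theta\nu^2$, and divide by $\eta H$. $\square$

### A.4 Guarantees without tuning

*Proof of Theorem 2.* Take all pairs of powers of two with $1\le\gamma\le A$ and $1\le k\le R$. There are $K=\tilde O(1)$ of them.

If $R<4NJ$, output $-\Delta(0)$. Inequality (3) with $z=0$ and with $z=x_*$ gives

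$$\mathbb E\phi(\hat x)\le\min\{\phi(0),D^2/2\}+\delta\le\chi D^2/2+\delta.$$

This suffices because $R=\tilde O(1)$ in this case.

Otherwise, run (1) for $n=\lfloor R/(2K)\rfloor$ rounds with each pair, and apply Algorithm 2 to the $K$ outputs. We claim that one output $u$ satisfies

$$\mathbb E\phi(u)\le\tilde O\Big(\eta H\mathcal E+s^2+\frac{D^2}A\Big),\qquad\mathbb E\|u\|^2\lesssim D^2+R(\delta+s^2). \tag{8}$$

Consider the following chain of pairs. Start at $(1,1)$. Double $\gamma$ as long as it remains at most $\min\{\Gamma,A\}$, and then double $k$ as long as it remains at most $n$. Inequality (7), with $n$ in place of $R$, applies to every pair in the chain. Put

$$P=\frac{D^2}{\gamma kn},\qquad Q=k(\delta+2\gamma s^2).$$

At each step $P$ halves, while $Q$ does not decrease and at most doubles.

Suppose first that $Q>P$ at $(1,1)$. For that pair, (7) gives $\mathbb E\phi(u)\le3Q$ and $\mathbb E\|u-x_*\|^2\le3nQ$. This proves (8).

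Otherwise take the last pair with $Q\le P$. Then $\mathbb E\phi(u)\le3P$ and $\mathbb E\|u-x_*\|^2\le3D^2$. There are three cases.

- If $\gamma>A/2$, then $P\le2D^2/A$.
- If $\gamma\le A/2$ and the pair ends the chain, then $P\le4D^2/(\Gamma n^2)$.
- Otherwise $P\le4Q$, and either $k=1$ or $\gamma>\Gamma/2$. Hence $Q\le\delta+2\gamma kv^2$, with $v$ as in Appendix A.2. This gives $P^2\le4\delta P+8v^2D^2/n$, so $P\lesssim\delta+vD/\sqrt n$.

Each case gives (8).

Finally, apply Theorem 4 with $z=u$, conditionally on the $K$ runs, and take expectations. Since $A\ge R$, the terms involving $\|u\|$ contribute $\tilde O(D^2/A+sD/\sqrt R+\delta+s^2)$ to $\mathbb E\phi(\hat x)$. Use $s^2\le\theta\nu^2$ and divide by $\eta H$. $\square$

### A.5 Guarantees with learned momentum

*Proof of Theorem 5.* Put $\epsilon=\delta+s^2$.

**Counting resets.** Let $\Psi(y)=(\|y-x_*\|-2\rho)_+^2$. This is the squared distance to a ball, so it is convex and $2$-smooth.

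In an ordinary round, $x_r$ is a convex combination of $y_{r-1}$ and a point of norm at most $\rho$. Hence $\Psi(x_r)\le\Psi(y_{r-1})$. In a reset, $\Psi(x_r)=0\le\Psi(y_{r-1})-\rho^2$.

Inequality (3) with $z=x_*$ gives $\|x-F(x)-x_*\|^2\le\|x-x_*\|^2+2\delta$. The map $t\mapsto(\sqrt t-2\rho)_+^2$ is nondecreasing and $1$-Lipschitz. Therefore

$$\mathbb E[\Psi(y_r)\mid\text{past}]\le\Psi(x_r)+2\delta+s^2.$$

Summing over $r$, the expected number of resets is at most $2R\epsilon/\rho^2$.

**Regret.** Fix an integer $j$ with $4\le j\le R/2$. The point $w^*=j(x_*,\rho)$ lies in $\mathcal C_r$ for all $r\ge j$. In an ordinary round $r\ge j$, set $z=(1-j/r)y_{r-1}+(j/r)x_*$. Then

$$r^2\langle\Delta_r,x_r-z\rangle=\langle q_r,w_r-w^*\rangle,\qquad\|q_r\|^2\le17r^2\|\Delta_r\|^2.$$

Let $W_r=\frac{17}2\|w_r-w^*\|^2$. Projection is nonexpansive, so

$$\langle q_r,w_r-w^*\rangle\le W_r-W_{r+1}+\tfrac12r^2\|\Delta_r\|^2.$$

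Combining this with (3) and Lemma 1(a) gives

$$\mathbb E[r^2\phi(y_r)+W_{r+1}\mid\text{past}]\le r(r-j)\phi(y_{r-1})+W_r+r^2\epsilon.$$

In a reset, (3) with $z=x_*$ gives the same inequality with an extra $r^2\rho^2/2$ on the right.

Sum over $r=j,\dots,R$. We have $W_j\lesssim j^2\rho^2$ and $r^2-(r+1)(r+1-j)\ge jr/2$. Thus

$$\frac j2\sum_{r=j}^Rr\,\mathbb E\phi(y_r)\lesssim j^2\rho^2+R^3\epsilon.$$

By convexity, $\mathbb E\phi(\bar y)\lesssim j\rho^2/R^2+R\epsilon/j$. Choose $j$ within a constant factor of $R/k$. $\square$

### A.6 Lower bounds

*Proof of Theorem 3.* Fix $\sigma>0$. Put $a=\theta/(2R^2)\le\chi/2$ and $q=1-a/H$. Then $1-q^H\le a\le1/2$.

- Problem 0 has no noise, and $\phi_0(x)=\frac a2(x-D_0)^2$.
- Problem 1 has noise level $\sigma$, and $\phi_1(x)=\frac a2x^2$.

Both correspond to $L$-smooth functions $f$. A run from $x$ ends at $q^Hx+(1-q^H)D_0$ in Problem 0. In Problem 1 it ends at $q^Hx+Z$, where

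$$Z=-\eta\sum_hq^{H-1-h}n_h.$$

Let $\pi=1/(2MR)$. We construct noise, not depending on $x$, such that $\Pr(Z\ne\varepsilon)\le\pi$ for a constant $\varepsilon\ge\theta\nu/(4R)$.

**Under (V).** Let the $n_h$ be i.i.d. Each equals $-\sigma\sqrt{\pi/H}$ with probability $1-\pi/H$, and otherwise takes the value that makes its mean zero. The variance is at most $\sigma^2$. With probability at least $1-\pi$ the rare value never occurs, and then $Z$ equals a constant $\varepsilon\ge\nu\sqrt\pi/2$.

**Under (B).** Since $q^H\ge1/2$, we can make $Z$ the endpoint of any $H$-step martingale that starts at $0$ and has increments bounded by $\omega=\eta\sigma/2$. Let $\varepsilon=\pi\nu/2$. The first step rounds $0$ without bias to an adjacent point of the lattice $\varepsilon+\omega\mathbb Z$. The remaining steps are a simple random walk on this lattice, stopped at $\varepsilon$.

A simple random walk of length $H-1$ has no atom larger than $1/\sqrt H$. By the reflection principle, if it starts $j$ sites below $\varepsilon$, it fails to reach $\varepsilon$ with probability at most $j/\sqrt H$. Here $\mathbb Ej=\varepsilon/\omega$, so

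$$\Pr(Z\ne\varepsilon)\le\frac{\varepsilon}{\omega\sqrt H}=\pi.$$

**Comparing the problems.** Set $D_0=\varepsilon/(1-q^H)\ge\nu R/2$. With probability at least $1/2$, independently of the optimizer's randomness, all $MR$ runs in Problem 1 have $Z=\varepsilon$. The server then sees exactly what it sees in Problem 0. If $X$ denotes its output on Problem 0, then

$$\mathbb E\phi_0(\hat x)+\mathbb E\phi_1(\hat x)\ge\frac a4\,\mathbb E\big[(X-D_0)^2+X^2\big]\ge\frac{\theta D_0^2}{16R^2}.$$

The two values of $\eta H\mathcal E$ are $\chi D_0^2/R^2$ and $\chi\nu^2$. Their sum is at most $5\chi D_0^2/R^2$. So one of the two ratios is at least $\theta/(80\chi)$. $\square$

*Proof of Proposition 1.* Let $\kappa$ be a small absolute constant, let $H\ge2/\kappa$, and put $\Lambda=\ln(2MHR)$. Measure length in units of $\kappa\nu/\sqrt\Lambda$. The noise may then move a worker by $\omega=\kappa^{-1}\sqrt{\Lambda/H}$ in each step. With $a=\kappa\chi$, define two one-dimensional problems by

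$$\phi_\pm'(y)=a\Big(y_++\kappa y\pm\frac\kappa2(\kappa-|y|)_+\Big).$$

Both functions are convex and $2a$-smooth, with minimizers in $[-\kappa,\kappa]$. Their gradients agree outside that interval. Since $\phi'_\pm(0)=\pm a\kappa^2/2$, every $y$ satisfies

$$\phi_+(y)+\phi_-(y)\ge a\kappa^4/16. \tag{9}$$

We design noise that makes the laws of $y_H$ in the two problems nearly equal, from every starting point $x$.

Let $l_h$ and $u_h$ be the noiseless runs from $-1$ and $1$. They stay within $2\kappa$ of their starting points, and are the same in both problems. If $|x|\ge1$, use no noise. The gradient step is increasing, so such runs avoid $[-\kappa,\kappa]$ and agree.

**Walk steps.** From $y\in[l_h,u_h]$, a *walk step* takes the gradient step to a point $y'$. It then makes a mean-zero move to one of the two points $\max\{l_{h+1},y'-\omega\}$ and $\min\{u_{h+1},y'+\omega\}$. The two boundaries are absorbing.

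The gradient step does not increase $W=(u-y)(y-l)\le1$. The random move multiplies its expectation by at most $1-\min\{1,\omega^2/4\}$. A walk step fails to absorb with probability at most $2W/\omega$. So a walk from any point is absorbed within $\lceil\kappa H\rceil+1\le2\kappa H$ steps, except with probability at most

$$\frac2\omega e^{-\kappa H\omega^2/4}\le\frac\kappa{MR}.$$

**Matching the laws.** For $|x|<1$, take walk steps until the first time $h_0$ with $|y_{h_0}|\le\kappa$, if there is one. The two problems agree up to that time. The event $2\kappa H<h_0<H$ has probability at most $\kappa/(MR)$, and on it we continue walking.

If $h_0\le2\kappa H$, we have two options. We can walk until the end. Or we can switch off the noise for $\lfloor H/2\rfloor$ steps, and then walk until the end.

Condition on the run up to $h_0$. Under either option, $|\mathbb Ey_h|\le3\kappa$ throughout. During a pause, $|\phi_\pm'(y_h)|=O(\kappa a)$. After $2\kappa H$ further walk steps, the worker lies on each boundary with probability $\frac12+O(\kappa)$, so $\mathbb E\phi'_\pm(y_h)=a(\frac12+O(\kappa))$. Hence

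$$y_{h_0}-\mathbb Ey_H=\frac1H\sum_{h\ge h_0}\mathbb E\phi'_\pm(y_h)$$

equals $a(\frac12+O(\kappa))$ under the first option, and $a(\frac14+O(\kappa))$ under the second. For small $\kappa$, each problem can randomize between the options so that this quantity is exactly $3a/8$.

The two conditional laws of $y_H$ now have the same mean. Both are supported on $[l_H,u_H]$, with all but $\kappa/(MR)$ of their mass on the endpoints. So the unconditional laws differ by at most $3\kappa/(MR)$ in total variation.

Coupling all $MR$ runs makes the two outputs equal with probability at least $1/2$. Apply (9) and restore the units. $\square$

### A.7 On an earlier accelerated guarantee

The proof of Theorem 3 in Khaled et al. (2025) replaces a stochastic gradient by its conditional mean inside an inner product with a later gradient. The later gradient depends on that noise. The following example, based on the asymmetric quadratic of Glasgow et al. (2022), shows that the stated bound fails.

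Let $f(x)=x^2/2$ for $x\ge0$ and $f(x)=x^2/4$ for $x<0$. Use i.i.d. uniform $\pm1$ noise, $H=2$, outer learning rate $1$, and $x_0=x_*=0$. Then $F(0)=\eta^2/4$ and $F$ is $2\eta$-Lipschitz. Hence

$$\eta^2/8\le F(x)\le\eta^2/2\qquad\text{for }|x|\le\eta/16.$$

Let $R=\lfloor(8\eta)^{-1/2}\rfloor$. As $M\to\infty$, their iterates converge in probability to those of

$$u_{r+1}=x_r-F(x_r),\qquad z_{r+1}=z_r-\frac{r+1}2F(x_r),\qquad x_r=\frac{ru_r+2z_r}{r+2}.$$

By induction, $u_r,z_r,x_r\in[-\eta^2r^2/2,\,0]$ for $r\le R$, so the bounds on $F$ apply throughout. They give $|z_r|\ge\eta^2r(r+1)/32$. We also have

$$(r+1)(r+2)|u_{r+1}|\ge r(r+1)|u_r|+2(r+1)|z_r|.$$

Summing gives $|u_R|\gtrsim\eta^2R^2\gtrsim\eta$, and so $f(u_R)\gtrsim\eta^2$. Their bound tends to $2R\eta^3=O(\eta^{5/2})$. By Fatou's lemma, it is violated for small $\eta$ and large $M$.
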